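# Reconstructing the Representation of an Effective Banach Space from Its Algorithmic Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— The *algorithmic information* of a numbering, in the sense of Böck, Boche, and Fitzek, is the lattice of properties that can be semi-decided from its realizers. We ask how much of the numbering this lattice remembers. For every effective Banach space of real dimension at least two, we prove that the standard (Cauchy) numbering is *first-order definable* in the lattice from finitely many parameters. With these parameters, the lattice is bi-interpretable with arithmetic. Moreover, consider any other numbering that carries the same information and whose equality relation is decidable with an oracle $Z\geq_{\mathrm T}\emptyset''$. The Turing jump $Z'$ then translates between the two numberings, and this jump cannot be avoided in general. For arbitrary computable Polish spaces without isolated points, $Z'''$ suffices. All of these lattices therefore have only countably many automorphisms, in contrast to the lattice of recursively enumerable sets. For the space of total recursive functions, we construct an automorphism that is not computable.

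## I. INTRODUCTION

A *digital twin* stores the state of a physical system in the form of a program. A *prediction algorithm* inspects this program in order to certify, for example, that the state is safe. Which certificates are available depends on how states are represented. Böck, Boche, and Fitzek [1] model a representation as a *numbering* and define its *algorithmic information* as the class of prediction algorithms it can implement. They exhibit strict hierarchies of such information in the Wiener algebra and the $\ell^p$-spaces. They also observe that numberings which can be computably translated into each other carry the same information.

The present work concerns the opposite direction. Algorithmic information is a bare family of sets. It comes with no norm, no linear structure, and no record of which program implements which property. Can we nevertheless recover the representation from it?

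Classical recursion theory suggests that we cannot. Continuum many permutations of $\mathbb N$ preserve the recursively enumerable (r.e.) sets [2], and the lattice of these sets has a $\Sigma^1_1$-complete orbit [3]. The lattice of effectively closed subsets of Cantor space also has continuum many automorphisms [4]. Uniqueness results in computable analysis, such as the stability lemma of Pour-El and Richards [5], presuppose a common norm and a common linear structure. The literature on semi-decidable properties of computable points [6]–[9] studies individual properties and the topology they generate. To the best of our knowledge, it does not bound how far two numberings with the same information can differ.

We show that, for effective Banach spaces of dimension at least two, the information defines the standard numbering, given finitely many parameters. We also determine the worst-case cost of translation, which is exactly one Turing jump above an oracle $Z\geq_{\mathrm T}\emptyset''$ that decides equality (Theorem 1). A weaker bound holds in all computable Polish spaces without isolated points (Theorem 2), where some oracle can be necessary even for automorphisms (Theorem 3).

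The closest analogues we know of are Guichard's theorem that the lattice of r.e. subspaces of a recursive vector space has countably many automorphisms [10], and the Slaman–Woodin analysis of the Turing degrees (see [11]). The idea of coding arithmetic in a lattice of sets by means of connectedness goes back to Grzegorczyk [12].

*A. Notation and Conventions*

We write $\varphi_e$ for the $e$th partial recursive function, $W_i$ for the $i$th r.e. set, and $W_i[t]$ for the part of $W_i$ enumerated by stage $t$. The symbol $\leq_{\mathrm T}$ denotes Turing reducibility of *sets*, and $Z',Z'',\ldots,Z^{(n)}$ are the jumps of $Z$. Recall that $Z^{(n)}$ decides $\Pi_n^Z$-conditions [13]. The domain of a partial function $g$ is $D(g)$. We regard complex Banach spaces as real ones.

## II. MOTIVATION: THE RECONSTRUCTION PROBLEM

A *numbering* of a countable set $\Xi$ is a partial surjection $\mathsf M$ from $\mathbb N$ onto $\Xi$. If $\mathsf M(e)=x$, we call $e$ a *realizer* of $x$. A prediction algorithm is determined by the set $A\subseteq\Xi$ of states on which it halts. We call $A$ *implementable* with respect to $\mathsf M$, and $i$ an *$\mathsf M$-index* of $A$, if

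$$W_i\cap D(\mathsf M)=\mathsf M^{-1}(A).$$

As is customary, this leaves an implementation unconstrained outside $D(\mathsf M)$, and we read [1] accordingly. (Forbidding termination there would, by the Rice–Shapiro theorem, leave only the empty property for the standard numberings.)

The implementable sets form a lattice $\mathcal L(\mathsf M)$ under inclusion. The quasiorder of [1] is given by $\mathsf N\preceq_\mu\mathsf M$ if $\mathcal L(\mathsf N)\subseteq\mathcal L(\mathsf M)$. We write $\mathsf N\simeq_\mu\mathsf M$ in the case of equality.

A *translation* from $\mathsf N$ to $\mathsf M$ is a partial function $g$ s.t. $\mathsf M(g(e))=\mathsf N(e)$ for all $e\in D(\mathsf N)$. Since a numbering can be arbitrarily complicated in itself, we measure the cost of translation against its *equality relation*

$$E(\mathsf M):=\{(m,k)\in D(\mathsf M)^2\mid \mathsf M(m)=\mathsf M(k)\}.$$

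If an oracle decides $E(\mathsf N)$ and $E(\mathsf M)$ and computes a translation in one direction, it computes one in the other direction by search.

**Reconstruction Problem.** *Suppose that $\mathsf M$ carries the same algorithmic information as the standard numbering $\mathsf N$ of a space. Beyond deciding equality, how much computational power does a translation between $\mathsf N$ and $\mathsf M$ require?*

For the discrete space $\mathbb N$, no bound exists [2]. Choose an infinite set $C$ s.t. every r.e. set contains almost all or almost none of $C$. Every permutation of $\mathbb N$ supported on $C$ changes each r.e. set only finitely. It is thus a numbering with decidable equality and the same information as the identity. There are continuum many such permutations, so no oracle computes all of them.

## III. BACKGROUND: IMPLEMENTABLE PROPERTIES IN COMPUTABLE ANALYSIS

**Definition 1** ($\mathbb X_\mu$, $\mathsf N$, and $\mathcal L(\mathbb X)$)**.** *A* computable Polish space *is a complete metric space $(\mathbb X,d)$ with a dense sequence $(q_j)_{j\in\mathbb N}$ of* special points *whose distances are uniformly computable. If $\varphi_e$ is total and*

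$$d(q_{\varphi_e(j)},q_{\varphi_e(j+1)})\leq 2^{-j-1}\quad\text{for all }j,$$

*we put $\mathsf N(e):=\lim_j q_{\varphi_e(j)}$. This is the* Cauchy numbering *of the set $\mathbb X_\mu$ of computable points, and we write $\mathcal L(\mathbb X):=\mathcal L(\mathsf N)$. We call $\mathbb X$* perfect *if it has no isolated points. An* effective Banach space *is a Banach space that is a computable Polish space with computable vector operations.*

The numberings $\mathsf N_{\mathbb A,\omega}$ and $\mathsf N_{\ell,p}$ of [1] are Cauchy numberings up to recursive translations. So is the Gödel numbering of the total recursive functions, which are the computable points of the Baire space $\mathbb N^{\mathbb N}$. The equality relation of a Cauchy numbering is $\Pi^0_2$ and hence decidable with $\emptyset''$.

Henceforth, we identify subsets of $\mathbb X$ with their sets of computable points whenever we speak of implementability. A *rational ball* has a special center and a rational radius. Unions of r.e. families of open rational balls are implementable, but implementable sets need not be open [6], [8]. We call a set *co-implementable* if its complement is implementable. A family is *uniformly* co-implementable if we can compute indices of the complements.

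We require three lemmas. The first is a form of Markov's lemma (cf. [8], [9]), and we include its proof for completeness.

**Lemma 1.** *Let $A,B\in\mathcal L(\mathbb X)$.*

1) *If a point of $A$ lies in the closure of a computable sequence, then $A$ contains a member of this sequence.*
2) *If $A\cap B=\emptyset$, then $A\cap\overline B=\emptyset$.*
3) *Let $\mathbb X$ be an effective Banach space and let $C$ consist of the computable points of a convex set. If $C\subseteq A\cup B$ and $C\cap A\cap B=\emptyset$, then $C\subseteq A$ or $C\subseteq B$.*

*Proof (Lemma 1).*

*Statement 1.* Let $x\in A$ be the point in question. By search, we compute members $z_s$ of the sequence with $d(z_s,x)<2^{-s}$. Put $w_m:=z_s$ if $m$ enters $\emptyset'$ at stage $s$, and $w_m:=x$ if $m\notin\emptyset'$. The sequence $(w_m)_{m\in\mathbb N}$ is computable. If no $z_s$ belonged to $A$, the complement of $\emptyset'$ would equal the r.e. set $\{m\mid w_m\in A\}$.

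*Statement 2.* Assume $B\neq\emptyset$. Applying Statement 1 to the intersections of $B$ with rational balls shows that the special points in $B$ are dense in $B$. They can be listed as a computable sequence, to which we apply Statement 1 again.

*Statement 3.* Suppose that both $A$ and $B$ meet $C$. Given a point of $C$, we can decide which of the two sets contains it. Bisection of a segment thus yields computable sequences in $C\cap A$ and in $C\cap B$ with a common computable limit $z\in C$. Whichever of the two sets contains $z$ also contains a member of the other sequence by Statement 1, a contradiction. □

The second lemma lets us place "markers" densely in the space while keeping their complement implementable. It uses the counting idea behind Post's simple set and the examples in [6], [8].

**Lemma 2.** *Let $C_{n,i}$, for $n\in\mathbb N$ and $0\leq i\leq n+1$, be uniformly co-implementable sets that are pairwise disjoint for each fixed $n$. There is a set $\Lambda\leq_{\mathrm T}\emptyset'$ of pairs $(n,i)$, containing at least one pair for each $n$, with the following property. For every uniformly co-implementable family of sets $G_{n,i}\subseteq C_{n,i}$, the union $\bigcup_{(n,i)\in\Lambda}G_{n,i}$ is co-implementable.*

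*Proof (Lemma 2).* For each $n$ and each $e\leq n$, run the $n+2$ tests "$\mathsf N(e)\notin C_{n,i}$" in turn, one step at a time. As soon as $n+1$ of them have halted, *discard* the pair $(n,i)$ belonging to the remaining test. Let $\Lambda$ consist of the pairs that are never discarded. For each $n$, at most $n+1$ pairs are discarded.

If $e\leq n$ is a realizer of a point of $C_{n,i}$, then $(n,i)$ is discarded. Hence, for any realizer $e$, the point $\mathsf N(e)$ lies outside the union if and only if every pair $(n,i)$ with $n<e$ is discarded or satisfies $\mathsf N(e)\notin G_{n,i}$. This condition is r.e. □

The third lemma locates a point by means of markers, without mentioning the metric.

**Lemma 3.** *Let $\mathbb X$ be perfect. There exist a computable sequence $(B_n)_{n\in\mathbb N}$ of open rational balls and a total recursive function $\beta$ with the following property. Choose any non-empty sets $T_n\subseteq B_n\cap\mathbb X_\mu$ and put $T[p]:=\bigcup_{\beta(n)=p}T_n$. For $e\in D(\mathsf N)$ and $y\in\mathbb X_\mu$, we then have $y=\mathsf N(e)$ if and only if there exist $A_0,A_1,A_0^*,A_1^*\in\mathcal L(\mathbb X)$ s.t., for $c\in\{0,1\}$,*

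$$T[2e+c]\subseteq A_c,\qquad A_c\cap A_c^*=\emptyset,\qquad \mathbb X_\mu\setminus\{y\}\subseteq A_0^*\cup A_1^*.\tag{1}$$

*Proof (Lemma 3).* Let $x=\mathsf N(e)$. Since $x$ is not isolated, we can search for special points at distances $\delta_0,\delta_1,\ldots$ from $x$ with $0<\delta_{k+1}<\delta_k/4$. Around the $k$th of these points, take a rational ball $D_{e,k}$ of radius less than $\delta_k/2$. The corresponding closed balls are pairwise disjoint, omit $x$, and converge effectively to $x$.

Run this procedure on all $e\in\mathbb N$, whether or not they are realizers. Let $(e_n,k_n)_{n\in\mathbb N}$ enumerate the pairs for which it produces a ball, and define

$$B_n:=D_{e_n,k_n},\qquad \beta(n):=2e_n+(k_n\bmod 2).$$

If (1) holds, then $x\in\overline{A_c}$ for both $c$. Lemma 1 gives $x\notin A_0^*\cup A_1^*$, so $x=y$.

Conversely, assume $y=x$. Let $A_c$ be the union of the balls $D_{e,k}$ with $k\equiv c\pmod 2$. Let $A_c^*$ consist of the points $z\neq x$ that lie outside all of the corresponding closed balls. Once $z\neq x$ has been verified, only finitely many balls remain to be checked, so $A_c^*$ is implementable. As no point lies in two of the closed balls, (1) holds. □

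## IV. THE RECONSTRUCTION OF EFFECTIVE BANACH SPACES

The maximal proper elements of $\mathcal L(\mathbb X)$ are exactly the sets $\mathbb X_\mu\setminus\{x\}$, and $x\notin A$ is equivalent to $A\subseteq\mathbb X_\mu\setminus\{x\}$. The first-order language of the lattice can therefore speak about points and membership. We call a relation on $\mathcal L(\mathbb X)$ *arithmetical* if the set of tuples of $\mathsf N$-indices of its members is arithmetical.

**Theorem 1.** *Let $\mathbb B$ be an effective Banach space of real dimension at least two (possibly infinite), let $\mathsf N$ be its Cauchy numbering, and let $Z\geq_{\mathrm T}\emptyset''$.*

1) *Let $\mathsf M$ be any numbering of $\mathbb B_\mu$ with $\mathsf M\simeq_\mu\mathsf N$ and $E(\mathsf M)\leq_{\mathrm T}Z$. Then $Z'$ computes translations between $\mathsf N$ and $\mathsf M$ in both directions.*
2) *There exists a numbering $\mathsf M$ as in Statement 1 s.t. every oracle $Y\geq_{\mathrm T}Z$ that computes a translation, in either direction, computes $Z'$.*
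3) *There exists a non-zero $v\in\mathbb B_\mu$ s.t. a finite tuple of parameters defines, in $\mathcal L(\mathbb B)$, both the natural copy of $(\mathbb N,+,\cdot)$ on $\{pv\mid p\in\mathbb N\}$ and the partial map $ev\mapsto\mathsf N(e)$. Consequently, a relation on $\mathcal L(\mathbb B)$ is first-order definable with parameters if and only if it is arithmetical.*

*Proof (Theorem 1).* We draw a wiring diagram in $\mathbb B$. Each number $p$ receives a line, and hyperplanes connect this line to the markers $T[p]$. By Lemma 1, implementable sets cannot cut the wires.

*Coordinates.* We first obtain a computable functional, by an effective form of Mazur's smoothness theorem. For a special point $q$ and an integer $k\geq1$, the set

$$\{x\mid\exists t\in\mathbb Q_{>0}.\ \|x+tq\|+\|x-tq\|-2\|x\|<t/k\}$$

is effectively open. It is dense because a convex function on a line is differentiable almost everywhere. Nested rational balls yield a computable non-zero point in all of these sets, which we rescale to a unit vector $u$.

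The function $\ell(x):=\lim_{t\downarrow0}(\|u+tx\|-1)/t$ is sublinear and $1$-Lipschitz, and it satisfies $\ell(-q)=-\ell(q)$ for all special points. It is therefore linear, with $\ell(u)=1$. It is computable because the left and right difference quotients enclose it and converge to it. Finally, put $v:=q-\ell(q)u$ for a special point $q\notin\mathbb Ru$. Then $v\neq0$ and $\ell(v)=0$.

*The parameters.* Take $(B_n)_{n\in\mathbb N}$ and $\beta$ from Lemma 3. By moving the center of $B_n$ slightly in the direction $u$, we compute points $t_{n,i}\in B_n$, for $i\leq n+1$, whose heights $r_{n,i}:=\ell(t_{n,i})$ are rational and distinct for distinct pairs $(n,i)$. Apply Lemma 2 to the hyperplanes $C_{n,i}:=\{x\mid\ell(x)=r_{n,i}\}$, and define

$$H_n:=\bigcup_{i:\,(n,i)\in\Lambda}C_{n,i},\qquad T_n:=\{t_{n,i}\mid (n,i)\in\Lambda\},\qquad L_p:=pv+\mathbb Ru.$$

Let $H$, $T$, and $L$ be the unions of these three families, and note that $T\cap H_n=T_n$. For $c\in\{0,1\}$ and recursive $R\subseteq\mathbb N^2$, further define

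$$P:=\{pv\mid p\in\mathbb N\},\qquad S_c:=\bigcup_{p\equiv c\ (\mathrm{mod}\ 2)}[p,p+1]\,v,\qquad J_R:=\bigcup_{(p,n)\in R}L_p\cap H_n.$$

We write $J$ for $J_R$ when $R=\{(\beta(n),n)\mid n\in\mathbb N\}$.

Any recursively indexed union of the points $pv$, of the segments $[p,p+1]v$, or of the lines $L_p$ is co-implementable, uniformly in the index set. Indeed, a bound on $\|x\|$ leaves only finitely many $p$ to be checked. Together with Lemma 2, this shows that $H,T,L,P,S_0,S_1$, and all $J_R$ are co-implementable.

*Saturated sets.* Each $C\in\{H,L,S_0,S_1\}$ is a disjoint union of convex *pieces*. These are hyperplanes labeled by $(n,i)\in\Lambda$, or lines or segments labeled by $p$. Call $U\in\mathcal L(\mathbb B)$ *$C$-saturated* if some $U^*\in\mathcal L(\mathbb B)$ satisfies

$$C\subseteq U\cup U^*\quad\text{and}\quad C\cap U\cap U^*=\emptyset.$$

Observe the following.

- A $C$-saturated set contains every piece of $C$ that it meets, by Statement 3 of Lemma 1.
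- For every recursive set of labels, some $C$-saturated set $U$ meets $C$ exactly in the pieces with these labels. We take $U$ to be the complement of the other pieces and $U^*$ to be the complement of the selected pieces. For $C=H$, these sets are implementable by Lemma 2.

We derive two equivalences. First, for $p\in\mathbb N$ and $y\in\mathbb B_\mu$,

$$y=(p+1)v\iff\text{some }S_{p\bmod2}\text{-saturated }U\text{ satisfies }U\cap P=\{pv,y\}.\tag{2}$$

Indeed, such a set $U$ contains the piece $[p,p+1]v$. For the converse, select this piece alone, and remove the point $0\notin S_1$ if $p$ is odd.

Second, for $p\in\mathbb N$ and $A\in\mathcal L(\mathbb B)$, we have $T[p]\subseteq A$ if and only if there exist an $L$-saturated $U$ and an $H$-saturated $V$ s.t.

$$pv\in U,\qquad U\cap J\subseteq V,\qquad V\cap T\subseteq A.\tag{3}$$

Assume (3), and let $(n,i)\in\Lambda$ with $\beta(n)=p$. Since $U\supseteq L_p$, the computable point $pv+r_{n,i}u\in J$ belongs to $V$. Hence $V\supseteq C_{n,i}$, and so $t_{n,i}\in A$. Conversely, if $T[p]\subseteq A$, choose $U$ and $V$ with $U\cap L=L_p$ and $V\cap H=\bigcup_{\beta(n)=p}H_n$. Then $U\cap J\subseteq V$ and $V\cap T=T[p]$.

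*Statement 1.* The oracle $Z$ decides $D(\mathsf M)$, $E(\mathsf M)$, and membership in r.e. sets. A number $i$ is an $\mathsf M$-index of some set if and only if $W_i$ respects $E(\mathsf M)$, which is a $\Pi_1^Z$-condition.

Call a condition *simple* if it is a finite conjunction of inclusions between Boolean combinations of implementable sets and singletons. In terms of $\mathsf M$-indices and $\mathsf M$-realizers, a simple condition is $\Pi_1^Z$ as well. Suppose that $y$ is the unique point for which some implementable sets satisfy a given simple condition. Since $\mathcal L(\mathsf M)=\mathcal L(\mathbb B)$, these sets have $\mathsf M$-indices. Exhaustive search with the oracle $Z'$ thus finds an $\mathsf M$-realizer of $y$.

Fix $\mathsf M$-indices of the complements of the seven sets $H,T,L,P,S_0,S_1,J$. The point $0$ is the unique element of $P\setminus S_1$. Starting from it and applying the search repeatedly to (2), we compute an $\mathsf M$-realizer of any given $pv$.

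Now let $e\in D(\mathsf N)$. Replace the two inclusions $T[2e+c]\subseteq A_c$ in (1) by their equivalents (3), including the sets that witness saturation. This characterizes $\mathsf N(e)$ through a simple condition whose only given data are the seven sets and the points $2ev$ and $(2e+1)v$. One more search yields an $\mathsf M$-realizer of $\mathsf N(e)$. The reverse translation follows as in Section II.

*Statement 2.* We hide the membership of $n$ in $Z'$ in finitely many realizers. Using $Z$ and the pigeonhole principle, compute $a_0<b_0<a_1<b_1<\cdots$, each the least $\mathsf N$-realizer of its point, s.t.

$$a_n\in W_i\iff b_n\in W_i\qquad\text{for all }i\leq n.\tag{4}$$

Call $\{\mathsf N(a_n),\mathsf N(b_n)\}$ the $n$th *pair*. Fix a $Z$-recursive enumeration of $Z'$. For $n\in Z'$, let $s(n)$ be the least $s\geq b_n$ s.t. $n$ has been enumerated by stage $s$.

Define $\mathsf M$ on $D(\mathsf N)$ as follows. If $n\in Z'$, $m\leq s(n)$, and $\mathsf N(m)$ belongs to the $n$th pair, then $\mathsf M(m)$ is the other member of this pair. In all remaining cases, $\mathsf M(m):=\mathsf N(m)$. Every point has infinitely many $\mathsf N$-realizers, so $\mathsf M$ is surjective.

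To see that $E(\mathsf M)\leq_{\mathrm T}Z$, consider realizers $m\leq k$. If $\mathsf N(m)$ belongs to the $n$th pair, then $n\leq a_n\leq m$. Thus $Z$ decides whether $\mathsf N(m)$ and $\mathsf N(k)$ belong to a common pair. If they do not, $E(\mathsf M)$ and $E(\mathsf N)$ agree at $(m,k)$. If both belong to the $n$th pair, the two relations disagree at $(m,k)$ exactly when $s(n)$ is defined and $m\leq s(n)<k$. The oracle $Z$ decides this bounded condition.

Next, let $W_i$ implement $A$ with respect to either numbering. In both numberings, $a_n$ and $b_n$ realize the two members of the $n$th pair. For $n\geq i$, the set $A$ therefore contains both members or neither, by (4). Hence $\mathsf M^{-1}(A)$ and $\mathsf N^{-1}(A)$ can differ only at the finitely many realizers that were changed for some $n<i$. A finite modification of $W_i$ implements $A$ with respect to the other numbering, and $\mathsf M\simeq_\mu\mathsf N$ follows.

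Finally, a translation $g$ from $\mathsf N$ to $\mathsf M$ satisfies $(g(a_n),a_n)\in E(\mathsf M)$ if and only if $n\notin Z'$. An oracle $Y\geq_{\mathrm T}Z$ that computes either translation computes such a $g$, and thus computes $Z'$.

*Statement 3.* For $C\in\{H,L\}$, write $x\sim_Cy$ if $x$ and $y$ lie in the same piece of $C$. This relation is definable: it says that $x,y\in C$ and that every $C$-saturated set containing $x$ contains $y$. For recursive $R$, we have

$$(p,n)\in R\iff\exists x\in J_R\ \exists y\in J_{=}.\quad pv\sim_Lx\sim_Hy\sim_Lnv.$$

Let $\mathbf f$ and $\mathbf s$ be the projections of a recursive pairing bijection. Taking for $R$ the graphs of $\mathbf f$, $\mathbf s$, $\mathbf f+\mathbf s$, and $\mathbf f\cdot\mathbf s$, we define addition and multiplication on $P$ from finitely many parameters. Every arithmetical relation on $\mathbb N$ then has a definable copy on $P$.

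By (1) and (3), the map $ev\mapsto\mathsf N(e)$ is definable. So is the relation "$i$ is an $\mathsf N$-index of $A$" between $iv$ and $A$, since it says that $e\in W_i\Leftrightarrow\mathsf N(e)\in A$ for all $e\in D(\mathsf N)$. Hence every arithmetical relation on $\mathcal L(\mathbb B)$ is definable. The converse holds because being an $\mathsf N$-index, and inclusion between the indexed sets, are arithmetical. □

Statement 3 is the bi-interpretability of $\mathcal L(\mathbb B)$ with arithmetic, with parameters. In particular, the vector addition and the norm of the computable Wiener algebra are definable from finitely many of its implementable properties. Statement 1 shows that $\emptyset'''$ translates between $\mathsf N$ and any Cauchy numbering with the same information, whatever metric the latter is based on.

Note that Theorem 1 does not require any vector operation to be computable with respect to $\mathsf M$. This is the source of its difficulty, as the following elementary observation shows.

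**Proposition 1.** *Let $\mathsf N$ be the restriction of the Cauchy numbering of an effective Banach space $\mathbb B$ to an additive subgroup $\Xi\subseteq\mathbb B_\mu$. Let $\mathsf M$ be a numbering of $\Xi$ for which $x\mapsto x+w$ is computable for some non-zero $w\in\Xi$. If $\mathsf N\preceq_\mu\mathsf M$, there is a recursive translation from $\mathsf M$ to $\mathsf N$.*

*Proof (Proposition 1).* List the open rational balls as $U_0,U_1,\ldots$, and compute a bound $\sigma_m$ for the norm on $U_0\cup\cdots\cup U_m$. Starting from $k_{-1}=0$, compute integers with $(k_m-2k_{m-1})\|w\|>2\sigma_m$. The sets

$$O_c:=\Xi\cap\bigcup_j(U_j+ck_jw),\qquad c\in\{1,2\},$$

belong to $\mathcal L(\mathsf N)\subseteq\mathcal L(\mathsf M)$. If $x\in\Xi\cap U_j$, then $x+k_jw\in O_1$ and $x+2k_jw\in O_2$.

Conversely, suppose that $x+k_jw\in U_a+k_aw$ and $x+2k_jw\in U_b+2k_bw$. With $m:=\max\{j,a,b\}$, subtraction gives $|k_j+k_a-2k_b|\,\|w\|\leq2\sigma_m$. Unless $j=a=b$, the first factor is at least $k_m-2k_{m-1}$, which is impossible. Hence $x\in U_j$.

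From an $\mathsf M$-realizer of $x$, we can thus enumerate the rational balls containing $x$, which yields an $\mathsf N$-realizer. □

## V. THE RECONSTRUCTION OF PERFECT POLISH SPACES

The real line has no room for the wiring diagram, and the Baire space has no wires at all. In such spaces, we instead give each marker a local shape from which its number can be read off.

**Theorem 2.** *Let $\mathbb X$ be a perfect computable Polish space with Cauchy numbering $\mathsf N$.*

1) *Let $Z\geq_{\mathrm T}\emptyset''$, and let $\mathsf M$ be any numbering of $\mathbb X_\mu$ with $\mathsf M\simeq_\mu\mathsf N$ and $E(\mathsf M)\leq_{\mathrm T}Z$. Then $Z'''$ computes translations between $\mathsf N$ and $\mathsf M$ in both directions.*
2) *Every automorphism of $\mathcal L(\mathbb X)$ is induced by a permutation of $\mathbb X_\mu$ that $\emptyset^{(5)}$ computes on realizers. If $\mathbb X$ is an effective Banach space of real dimension at least two, $\emptyset'''$ suffices.*

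*Consequently, $\mathcal L(\mathbb X)$ has at most countably many automorphisms, and the relation of lying in the same orbit is arithmetical.*

*Proof (Theorem 2).*

*Statement 1.* Take $(B_n)_{n\in\mathbb N}$ and $\beta$ from Lemma 3. We construct disjoint countable compact sets $K_{n,i}\subseteq B_n$, for $i\leq n+1$, one after another.

Since $\mathbb X$ is perfect and complete, $B_n$ is uncountable. Removing the finitely many sets constructed earlier thus leaves a non-empty, effectively open set. Inside it, a binary tree of nested closed rational balls, with disjoint siblings and radii tending effectively to zero, gives a computable embedding $\iota$ of $\{0,1\}^{\mathbb N}$. Let $K_{n,i}$ be the image of the sequences with at most $n$ ones. If $\alpha$ has $m\leq n$ ones, we assign the *rank* $n-m$ to $\iota(\alpha)$.

By compactness, the points of rank at least $j$ in $K_{n,i}$ form an effectively closed set, uniformly in $n,i,j$. Apply Lemma 2 to the sets $K_{n,i}$. Let $F:=\bigcup_{(n,i)\in\Lambda}K_{n,i}$, and let $F_j$ consist of the points of $F$ of rank at least $j$. Let $T_n$ contain the unique point of rank $n$ from each $K_{n,i}$ with $(n,i)\in\Lambda$. Put $T:=\bigcup_nT_n$ and $T_{<n}:=\bigcup_{m<n}T_m$. The sets $F_j$ and $T$ are co-implementable, and $\emptyset'$ computes $|T_{<n}|$. Observe the following.

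- Every $x\in F$ belongs to an implementable set $A_x$ in which all other points of $F$ have lower rank than $x$. To obtain $A_x$, intersect a small rational ball containing $x$ with the complement of the union of those $K_{n,i}\subseteq F$ that do not contain $x$. This complement is implementable by Lemma 2.
- Every point of $F_{j+1}$ is the limit of a computable sequence in $F_j\setminus F_{j+1}$, obtained by adding the appropriate number of ones further and further out.

Call co-implementable sets $F=G_0\supseteq G_1\supseteq\cdots\supseteq G_n$ a *chain* if, for each $j<n$, every implementable set that meets $G_{j+1}$ also meets $G_j\setminus G_{j+1}$. By the second observation and Lemma 1, $(F_0,\ldots,F_n)$ is a chain.

Every chain satisfies $G_j\subseteq F_j$, by induction on $j$. Indeed, if $x\in G_{j+1}$, then $A_x$ contains a point of $G_j\setminus G_{j+1}$. This point differs from $x$ and has rank at least $j$, so $x$ has rank at least $j+1$. It follows that

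$$T\setminus G_n\supseteq T_{<n}\tag{5}$$

for every chain, with equality for the chain $(F_0,\ldots,F_n)$.

Fix $\mathsf M$-indices of the complements of $F$ and $T$. Being an $\mathsf M$-index is $\Pi_1^Z$, and the non-emptiness of a Boolean combination of indexed sets is $\Sigma_1^Z$. Being a chain is therefore a $\Pi_2^Z$-condition on indices. With the oracle $Z''$, search for a chain $(G_0,\ldots,G_n)$ together with a list of $|T_{<n}|$ many $\mathsf M$-realizers whose points exhaust $T\setminus G_n$. The search terminates, and by (5) the list enumerates $T_{<n}$. Thus $Z''$ computes $\mathsf M$-realizers of the points of $T_n$, uniformly in $n$.

Condition (1) is now a $\Pi_1^{Z''}$-condition on $e$, on $\mathsf M$-indices of the four sets, and on an $\mathsf M$-realizer of $y$. By Lemma 3, a search with the oracle $Z'''$ translates $\mathsf N$ to $\mathsf M$. The reverse translation follows as in Section II.

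*Statement 2.* An automorphism permutes the maximal proper elements of $\mathcal L(\mathbb X)$. It thus has the form $A\mapsto f(A)$ for a permutation $f$ of $\mathbb X_\mu$. The numbering $\mathsf M:=f^{-1}\circ\mathsf N$ satisfies $\mathsf M\simeq_\mu\mathsf N$ and $E(\mathsf M)=E(\mathsf N)\leq_{\mathrm T}\emptyset''$. A translation $g$ from $\mathsf N$ to $\mathsf M$ satisfies $\mathsf N(g(e))=f(\mathsf N(e))$. Now apply Statement 1 or Theorem 1, respectively, with $Z=\emptyset''$.

For the final assertion, note that we can quantify over automorphisms by quantifying over programs with the oracle $\emptyset^{(5)}$. Whether such a program induces an automorphism taking one given set to another is an arithmetical condition. □

The example in Section II shows that we cannot drop the perfectness assumption. Neither can we dispense with oracles in Statement 2.

**Theorem 3.** *There exists an involution $f$ of the set of total recursive functions that induces an automorphism of $\mathcal L(\mathbb N^{\mathbb N})$, and s.t. every oracle that computes $f$ on Gödel numbers computes $\emptyset'$.*

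*Proof (Theorem 3).* Let $s(n)\geq2$ be the stage at which $n$ enters $\emptyset'$, with $s(n):=\infty$ if it never does. For each *label* $a\in\{0,\ldots,2^{n+1}\}$, let $x_{n,a}:=(n,a,0,0,\ldots)$, and compute a Gödel number $\gamma(n,a)$ of this function. Further, compute a Gödel number $\rho(n,a,e)$ of

$$j\mapsto\begin{cases}x_{n,a}(j),&\text{if }j<s(n),\\ \varphi_e(j),&\text{otherwise.}\end{cases}$$

*Construction.* For each $i\leq n$, a process $(n,i)$ *admits* labels and *approves* programs. At each stage $t<s(n)$, it performs two steps.

- It admits every label $a$ s.t. $\gamma(n,a)\in W_i[t]$ and $\rho(n,a,e)\in W_i[t]$ for all $e$ approved so far.
- Provided that every label $a$ with $\gamma(n,a)\in W_i[t]$ is now admitted, it approves every $e\in W_i[t]$ that meets two requirements. First, within $t$ steps, $\varphi_e(0)$ converges to $n$ and $\varphi_e(1)$ converges to an admitted label. Second, $\rho(n,a,e)\in W_i[t]$ for all admitted $a$.

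Both steps preserve the invariant

$$\rho(n,a,e)\in W_i\quad\text{for all admitted }a\text{ and all approved }e.\tag{6}$$

Suppose that $s(n)<\infty$. There are $2^{n+1}+1$ labels and $n+1$ processes, so two labels $a<b$ have been admitted by exactly the same processes. Take the least such pair. On the functions that agree with $x_{n,a}$ or $x_{n,b}$ below $s(n)$, let $f$ exchange the values $a$ and $b$ at the argument $1$. All functions not affected in this way are fixed by $f$.

Then $f$ is an involution. Moreover, $n\in\emptyset'$ if and only if $f(x_{n,a})(1)\neq a$ for some label $a$. It remains to show that $f^{-1}(A)$ is implementable whenever some $W_i$ implements $A$.

*Verification.* Let $e$ be a Gödel number of a total function $x$, and put $n:=x(0)$. For the finitely many $n<i$, we compute $f(x)$ by means of a finite table and test it with $W_i$. For $n\geq i$, we accept $e$ as soon as one of the following r.e. conditions holds.

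- (a) We have $e\in W_i$, and either $x(1)$ is not a label or $x(j)\neq0$ for some $2\leq j<s(n)$.
- (b) We have $s(n)<\infty$, and the Gödel number of $f(x)$ that we can then compute belongs to $W_i$.
- (c) Process $(n,i)$ approves $e$.

Each condition implies $f(x)\in A$. For (a), this holds because $f(x)=x$, and for (b) it is immediate. In case (c), we have $x\in A$, which suffices if $f(x)=x$. Otherwise, $f$ exchanges the admitted label $x(1)$ with a label $b$, which is admitted as well. Then $\rho(n,b,e)$ is a Gödel number of $f(x)$, and (6) applies.

Conversely, suppose that $f(x)\in A$ and that neither (a) nor (b) holds. Then $s(n)=\infty$, and $f(x)=x=x_{n,a}$ for some label $a$. In this case, $\rho(n,b,k)$ is a Gödel number of $x_{n,b}$ for all $k$. Hence $\rho(n,b,k)\in W_i$ if and only if $\gamma(n,b)\in W_i$.

While a label $b$ with $\gamma(n,b)\in W_i[t]$ is not admitted, process $(n,i)$ approves no new programs. The finitely many tests that $b$ must pass therefore eventually succeed. From some stage on, the admitted labels are exactly those $b$ with $x_{n,b}\in A$, and they include $a$. The process then eventually approves $e$, so (c) holds. □

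The Gödel numbering $\mathsf N$ and its image $f\circ\mathsf N$ are, up to recursive translations, Cauchy numberings for two isometric metrics. By Theorem 3, they carry the same information, although neither can be recursively translated into the other.

## VI. CONCLUSION

The quasiorder of [1] compares representations solely by the properties that they allow us to verify. For effective Banach spaces of dimension at least two, which include all function and sequence spaces in the hierarchies of [1], this comparison loses very little. The verifiable properties define the standard representation from finitely many parameters. They determine it up to one Turing jump above any oracle $Z\geq_{\mathrm T}\emptyset''$ that decides equality, and this bound is optimal. If two representations with the same information also share a computable addition, Proposition 1 recovers the standard realizers without any oracle.

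Two questions remain open. First, the optimality in Theorem 1 refers to arbitrary numberings. We do not know whether every automorphism of $\mathcal L(\mathbb B)$ is computable on points when $\mathbb B$ is an effective Banach space; the proof of Theorem 3 relies on exchanging small clopen sets, which such spaces lack. Second, we do not know whether the three jumps in Theorem 2 are necessary.
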